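# Propagation of Gaussian Belief Functions in Arbitrary Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu showed that Gaussian belief functions on a finite-dimensional variable space satisfy the Shafer-Shenoy axioms. The restriction on dimension is removed here. With total conflict recorded by a contradiction element, the axioms are proved on every real vector space, for arbitrary covariances and for expectations that may depend on random data. Message passing is shown to converge to the exact marginals on infinite join trees, provided the evidence is not in total conflict. For nonrandom expectations, the binary combination rule is shown to be unique. It is the only operation that satisfies the axioms, agrees with Dempster's rule on finite-dimensional labels, and never finds two zero-mean belief functions in total conflict. No continuity or monotonicity of the operation is assumed.

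## 1. INTRODUCTION

Gaussian belief functions, introduced by Dempster (1990) and formalized by Shafer (1992), describe normal distributions, exact linear equations and ignorance in one language. Liu (1995, Theorem 5; see also Liu 1999) proved that they satisfy the axioms of Shenoy and Shafer (1990), so that their marginals can be computed in join trees. His variable space is finite-dimensional, and the belief functions being combined have a common mark, which means that their certainties agree. The Gaussian relations of Stein and Samuelson (2023a) give a categorical form of this calculus, with a symbol for failure. They too are finite-dimensional.

Parts of the theory are known in infinite dimension. Covariances combine by parallel addition (Anderson and Duffin 1969). This operation has been extended to bounded operators (Anderson and Trapp 1975), to forms (Hassi et al. 2009; Tarcsay 2015), and to unbounded operators and relations (Kosaki 2017; Arlinskii 2019). That work involves no expectations, so conflict between sources does not arise. Travelletti and Ginsbourger (2022) prove that a Gaussian measure on a separable Banach space can be conditioned in stages on bounded linear observations. Ranasinghe and de Abreu (2026) give a sum-product algorithm for function-valued variables that is exact on finite trees. It needs a proper prior for every function and the elimination of hard constraints, and its Gaussian factors have trace-class precision after whitening.

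The purpose of this article is to extend Liu's theorem to every dimension, with no restriction on priors, constraints or covariances, and to show that for nonrandom expectations the extension is forced. Passing to the limit is not enough: if pairs with a common mark are combined by taking limits of their finite-dimensional combinations, associativity fails (Example 1). We identify the right compatibility condition and prove two main results.

The first (Theorem 3) is that the axioms hold on every real vector space, when incompatible evidence combines to a contradiction. They also hold for infinite compatible families, and for random expectations. Data generated by the Gaussian model itself are always compatible (Theorem 2).

The second (Theorem 5) concerns binary operations and nonrandom expectations. Suppose an operation satisfies the axioms, agrees with Liu's rule on finite-dimensional labels, and never yields a contradiction from two zero-mean belief functions. Then it is our rule. These conditions thus determine the covariance, the expectation, and the cases of total conflict. Nishio and Ando (1976) characterized parallel addition of bounded operators by conditions that include order inequalities. Here no order or continuity property is assumed.

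The paper is organized as follows. Sections 2 and 3 give the representations in variable space and configuration space. Section 4 defines combination by Dempster's rule, and Section 5 describes it in configuration space. Section 6 proves the axioms and applies them to join trees. Section 7 proves uniqueness.

## 2. REPRESENTATION IN VARIABLE SPACE

Let $U$ be any real vector space. Its elements are called variables. It carries no topology, sums of subspaces are algebraic, and we use freely the existence of complements and of extensions of linear functionals.

Fix a probability space, which will carry the data. Let $Z$ be the space of its real random variables, modulo almost sure equality, with convergence in probability. This is a complete metrizable topological vector space, and the constants form a closed subspace. If the probability space is a point, then $Z=\mathbb R$.

A *Gaussian belief function* is a quintuplet $\phi=(C,B,L,\pi,E)$. Here $C\subseteq B\subseteq L$ are subspaces of $U$, called the certainty space, the belief space and the label. The covariance $\pi$ is a symmetric positive semidefinite bilinear form on $B$ with null space $C$. The expectation $E$ is a linear map from $B$ to $Z$. The *variance* is $q(v)=\pi(v,v)$ for $v\in B$, and $q(v)=\infty$ for $v\notin B$. Subscripts on these symbols indicate the belief function to which they belong.

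We call $\phi$ *numerical* if the values of $E$ are constants, and *centered* if $E=0$. Liu's belief functions are the numerical ones on a finite-dimensional $U$. The *vacuous* belief function $V_L$ has label $L$ and $B=0$.

For each subspace $L$ we add a symbol $\bot_L$, the *contradiction* with label $L$. A *valuation* is a Gaussian belief function or a contradiction. Contradictions count as numerical. The marginal on a subspace $M\subseteq L$ is

$$\phi^{\downarrow M}=(C\cap M,\ B\cap M,\ M,\ \pi|_{B\cap M},\ E|_{B\cap M}),\qquad \bot_L^{\downarrow M}=\bot_M. \tag{1}$$

We say that a family of subspaces of $L$ *exhausts* $L$ if every finite subset of $L$ lies in one of them. Two valuations with label $L$ are equal if their marginals agree on an exhausting family.

## 3. REPRESENTATION IN CONFIGURATION SPACE

A *configuration* is a linear functional $x$ on $U$. A numerical Gaussian belief function describes a random set of configurations. Kolmogorov's theorem, applied to a basis of $B$, gives a Gaussian random linear functional $Y$ on $B$ with mean $E$ and covariance $\pi$. The focal element is $\{x:x|_B=Y\}$.

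For a numerical Gaussian belief function $\phi$, define

$$Q(x)=\sup_{v\in B}\{2x(v)-2E(v)-q(v)\},\qquad N(x)=\sup_{v\in B}\{2x(v)-q(v)\}. \tag{2}$$

Both take values in $[0,\infty]$ and depend only on $x|_B$. If $N(x)$ is finite, rescaling $v$ shows that $x(v)^2\le N(x)q(v)$ on $B$. For a contradiction put $Q\equiv\infty$. The next lemma is the usual convex duality between covariance and precision; compare Stein and Samuelson (2023b).

**Lemma 1.** *For a numerical Gaussian belief function:*

*(a) if $v\in B$ and $x=\pi(v,\cdot)$ on $B$, then $N(x)=x(v)=q(v)$;*

*(b) $q(v)=\sup_x\{2x(v)-N(x)\}$ for every $v\in U$.*

*Moreover, a numerical valuation is determined by its label and $Q$.*

*Proof:* Part (a) follows from $2\pi(v,w)-q(w)=q(v)-q(v-w)$. In (b), the supremum is at most $q(v)$ by (2). For $v\in B$ equality follows from (a). For $v\notin B$, take $x$ vanishing on $B$ with $x(v)$ arbitrarily large.

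For a Gaussian belief function, the zero set of $Q$ is the nonempty set $\{y:y|_B=E\}$, which determines $B$ and $E$. For $y$ in this set we have $N(x)=Q(y+x)$, and (b) recovers $q$. ∎

A *mark*, in Liu's sense, is a configuration that agrees with $E$ on $C$. We call $x$ a *finite mark* if $Q(x)<\infty$. This is a Cameron-Martin condition on $x-E$. Every finite mark is a mark, and the converse holds when $B$ is finite-dimensional.

## 4. COMBINATION BY DEMPSTER'S RULE

Let $(\phi_i)_{i\in I}$ be a nonempty family of Gaussian belief functions, finite or infinite. Let $A$ be the space of finitely supported families $a=(a_i)$ with $a_i\in B_i$, and put

$$s(a)=\sum_i a_i,\qquad e(a)=\sum_i E_i(a_i),\qquad \|a\|^2=\sum_i q_i(a_i). \tag{3}$$

The map $s$ sends $A$ onto $B=\sum_iB_i$. The elements of $R=\ker s$ are called *relations*. A relation $r$ expresses the zero variable in terms of the sources, so $e(r)$ measures a disagreement between them.

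The family is *compatible* if $e(r^n)\to0$ for every sequence of relations with $\|r^n\|\to0$. Centered families are compatible, and so are subfamilies of compatible families. For $v\in B$ and $a\in A$, define

$$q(v)=\inf\{\|a\|^2:s(a)=v\},\qquad \varepsilon(a)=\big(\|a\|^2-q(sa)\big)^{1/2}. \tag{4}$$

The first formula is the variational form of parallel addition. We call $\varepsilon(a)$ the *excess* of $a$. A *minimizing sequence* for $v$ has $s(a^n)=v$ and $\varepsilon(a^n)\to0$.

**Lemma 2.** *The function $q$ is a positive semidefinite quadratic form on $B$. The family is compatible if and only if there is a linear map $E:B\to Z$ such that, for all sequences in $A$,*

$$\varepsilon(a^n)\to0\quad\Longrightarrow\quad e(a^n)-E(sa^n)\to0. \tag{5}$$

*This map is unique.*

*Proof:* Let $H$ be the Hilbert space obtained by completing $A$ modulo its null vectors. Let $\bar R$ be the closure of the image of $R$, and let $P$ be the orthogonal projection onto $\bar R$. Since $s^{-1}(sa)=a+R$,

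$$q(sa)=\|a-Pa\|^2,\qquad \varepsilon(a)=\|Pa\|. \tag{6}$$

The vector $a-Pa$ depends only on $sa$, and does so linearly. This proves the first assertion.

If the family is compatible, then $e|_R$ vanishes on the null vectors of $R$. Since $Z$ is complete, it extends to a continuous linear map $\bar e:\bar R\to Z$. Put

$$E(sa)=e(a)-\bar e(Pa). \tag{7}$$

The right side vanishes on $R$, so $E$ is well defined, and (5) follows from (6). Conversely, $\varepsilon(r)=\|r\|$ and $s(r)=0$ on $R$, so (5) implies compatibility. Finally, (5) forces $E(v)=\lim e(a^n)$ along every minimizing sequence for $v$. ∎

We define the *combination* $\bigoplus_i\phi_i$ to have label $\sum_iL_i$. If the family is compatible, the combination has belief space $B$, variance (4) and expectation (7). If the family is incompatible, or if one of its members is a contradiction, the combination is a contradiction. Combination preserves the numerical valuations and the centered ones, and $V_M\oplus\phi=\phi$ whenever $M$ lies in the label of $\phi$.

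For numerical belief functions with $A$ finite-dimensional, this is Dempster's rule. Draw the functionals $Y_i$ independently and put $Y(a)=\sum_iY_i(a_i)$. The focal elements meet exactly when $Y$ vanishes on $R$, and their intersection then assigns the value $Y(a)$ to $sa$. Formulas (6) and (7) give the variance and mean of $Y(a)$ conditional on $Y|_R=0$.

The next theorem shows in particular that the combination of any compatible family is a limit of finite-dimensional combinations.

**Theorem 1.** *Let $(\phi_i)$ be compatible, with combination $(C,B,L,\pi,E)$. For each $i$, let the subspaces $M_i^\lambda$ increase to $L_i$ as $\lambda$ runs through a directed set. Then each $\phi^\lambda=\bigoplus_i\phi_i^{\downarrow M_i^\lambda}$ is a Gaussian belief function, and the spaces $B^\lambda$ increase to $B$. For every $v\in B$, we have $q^\lambda(v)\downarrow q(v)$ and $E^\lambda(v)\to E(v)$ in $Z$.*

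*Proof:* The spaces $A^\lambda$ of the restricted families increase to $A$, and their relations lie in $R$. This gives every assertion except the last.

Let $W$ be a closed neighborhood of $0$ in $Z$. By (5), there is $\delta>0$ such that $\varepsilon(a)^2<\delta$ implies $e(a)-E(sa)\in W$. Once $q^\lambda(v)<q(v)+\delta$, this applies to the tail of a minimizing sequence for $v$ in $A^\lambda$. Hence $E^\lambda(v)-E(v)\in W$. ∎

Random expectations let us treat observations of entire processes. The classical projection argument for Gaussian conditioning shows that such observations are compatible with the model that generates them.

**Theorem 2.** *Let $X:U\to Z$ be linear. Suppose the errors $\xi_i=X|_{B_i}-E_i$ are independent centered Gaussian processes with covariances $\pi_i$. Then the family is compatible, and $X|_B-E$ is a centered Gaussian process with the combined covariance $\pi$.*

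*Suppose also that the belief spaces of the numerical members span $B$. Then, given all the data $E_i(v)$, the finite-dimensional conditional laws of $X|_B$ are Gaussian with mean $E$ and covariance $\pi$.*

*Proof:* The map $\xi(a)=\sum_i\xi_i(a_i)=X(sa)-e(a)$ extends to an isometry of $H$ onto a space of jointly Gaussian centered variables. On $R$ we have $e=-\xi$. So the family is compatible, $\bar e=-\xi|_{\bar R}$, and (7) gives

$$X(sa)-E(sa)=\xi(a-Pa).$$

By (6), this process has covariance $\pi$. It is orthogonal to $e(R)$, hence independent of it.

Under the additional assumption, each $v\in B_i$ equals $s(a)$ for some $a$ supported on the numerical members. So $E_i(v)$ is the constant $e(a)$ plus an element of $e(R)$. The data therefore generate the same completed $\sigma$-field as $e(R)$. Each $E(v)$ is measurable for it, being a limit of linear combinations of data. The last assertion follows. ∎

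## 5. COMBINATION IN CONFIGURATION SPACE

In configuration space, combination is addition.

**Lemma 3.** *Let $\phi$ be the combination of numerical valuations $\phi_i$. Then $\sum_iQ_i=Q_\phi+\kappa$ for a finite constant $\kappa\ge0$. If $\phi$ is not a contradiction, then also $\sum_iN_i=N_\phi$.*

*Proof:* We may assume that no $\phi_i$ is a contradiction. By (2),

$$\sum_iQ_i(x)=\sup_{a\in A}\{2x(sa)-2e(a)-\|a\|^2\}.$$

If the family is incompatible, $e$ is unbounded on the unit ball of $R$, and the supremum is infinite for every $x$. Otherwise, by (6) and (7), the expression in braces equals

$$\{2x(v)-2E(v)-q(v)\}+\{-2\bar e(Pa)-\|Pa\|^2\},\qquad v=sa.$$

For fixed $v$, the vector $Pa$ runs through a dense subset of $\bar R$. The second term therefore has supremum $\kappa=\|\bar e\|^2$, whatever $v$ is. This proves the first assertion. The second is the first applied with every $E_i$ replaced by zero. ∎

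Thus finitely many numerical belief functions are compatible exactly when they have a common finite mark. In that case $Q_\phi$ is $\sum_iQ_i$ minus its minimum. In finite dimension this amounts to intersecting the certainty hyperplanes and adding the concentration forms and location functionals, which is Liu's rule (1995, Theorem 4).

In infinite dimension the difference between marks and finite marks matters.

**Example 1.** Let $\theta,u_1,u_2,\dots$ be linearly independent, and take their span as the label of three belief functions. Let $\phi_1$ say that the variables $u_k-\theta$ with $k$ odd are independent standard normal. Let $\phi_2$ say the same for $k$ even. Let $\psi$ be certain that $u_k=0$ for odd $k$ and $u_k=1$ for even $k$. Then

$$Q_1(x)=\sum_{k\text{ odd}}\big(x(u_k)-x(\theta)\big)^2,$$

and similarly for $Q_2$. By Lemma 3, $\phi_1\oplus\psi$ is certain of every variable in the label, with $\theta=0$. Likewise $\psi\oplus\phi_2$ is certain of every variable, with $\theta=1$. By Theorem 1, both are limits of finite-dimensional combinations.

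Since $C_2=0$, the belief functions $\phi_1\oplus\psi$ and $\phi_2$ have a common mark. On every finite-dimensional subspace, the combination of their marginals is the marginal of $\phi_1\oplus\psi$. So the limit is certain that $\theta=0$. In the same way, combining $\phi_1$ with $\psi\oplus\phi_2$ by limits gives $\theta=1$. Combination by limits is therefore not associative, although a common mark exists at each step. Under $\oplus$, both groupings give the contradiction.

## 6. LOCAL COMPUTATION OF GAUSSIAN BELIEF FUNCTIONS

We now prove the Shafer-Shenoy axioms, in a form that covers infinite families.

**Theorem 3.** *On every real vector space $U$, combination and marginalization of valuations have the following properties.*

*(A1) (Commutativity and associativity.) The combination does not depend on how the family is indexed. If $I$ is partitioned into nonempty blocks $I_j$, $j\in J$, then*

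$$\bigoplus_{i\in I}\phi_i=\bigoplus_{j\in J}\Big(\bigoplus_{i\in I_j}\phi_i\Big),$$

*provided that $J$ is finite or that the left side is not a contradiction. In particular, the binary operation $\oplus$ is commutative and associative.*

*(A2) (Consonance.) If $\phi$ has label $L$ and $K\subseteq M\subseteq L$, then $(\phi^{\downarrow M})^{\downarrow K}=\phi^{\downarrow K}$.*

*(A3) (Distributivity.) Suppose $L_i\cap\sum_{k\ne i}L_k\subseteq M_i\subseteq L_i$ for every $i$, and put $M=\sum_iM_i$. Then $(\bigoplus_i\phi_i)^{\downarrow M}=\bigoplus_i\phi_i^{\downarrow M_i}$. In particular,*

$$(\phi_1\oplus\phi_2)^{\downarrow L_1}=\phi_1\oplus\phi_2^{\downarrow L_1\cap L_2}. \tag{8}$$

*Proof:* Consonance and independence of the indexing are immediate. The other identities are clear if some $\phi_i$ is a contradiction, so assume that none is.

For (A1), if some block is incompatible, then so is the whole family, and both sides are contradictions. Otherwise let $\psi_j$ be the combination of block $j$, and use primes for the objects (3) and (4) of the family $(\psi_j)$.

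Summing within blocks defines a surjection $t:A\to A'$ with $s=s't$. The blocks can be minimized separately, so $\|b\|'=\inf\{\|a\|:ta=b\}$. Hence $B'=B$ and $q'=q$. If $\varepsilon_j(a)$ denotes the excess, within block $j$, of the part of $a$ in that block, then

$$\varepsilon(a)^2=\varepsilon'(ta)^2+\sum_j\varepsilon_j(a)^2. \tag{9}$$

Suppose $(\phi_i)$ is compatible, with combined expectation $E$, and let $\varepsilon'(b^n)\to0$. Each $b^n$ has finitely many nonzero entries. In those blocks take sufficiently late terms of minimizing sequences for the entries, and in the other blocks take zero. This gives $a^n$ with

$$ta^n=b^n,\qquad \sum_j\varepsilon_j(a^n)^2\to0,\qquad e(a^n)-e'(b^n)\to0.$$

By (9), $\varepsilon(a^n)\to0$. So (5) gives $e'(b^n)-E(s'b^n)\to0$. By Lemma 2, $(\psi_j)$ is compatible, with the same expectation $E$.

Conversely, suppose $J$ is finite and $(\psi_j)$ is compatible, with combined expectation $E'$. If $\varepsilon(a^n)\to0$, every term on the right of (9) tends to zero. Applying (5) in each of the finitely many blocks gives $e(a^n)-e'(ta^n)\to0$. Applying it to $(\psi_j)$ gives $e'(ta^n)-E'(sa^n)\to0$. By Lemma 2, $(\phi_i)$ is compatible. This proves (A1).

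For (A3), let $a\in A$ satisfy $s(a)\in M$, and write $s(a)=\sum_im_i$ with $m_i\in M_i$. Then

$$a_i-m_i=\sum_{k\ne i}(m_k-a_k)\in L_i\cap\sum_{k\ne i}L_k\subseteq M_i,$$

so $a_i\in B_i\cap M_i$ for every $i$. Thus every $v\in M$, including $v=0$, has the same decompositions in the original family as in the family of marginals. The two families therefore have the same relations, and one is compatible exactly when the other is. They also have the same infimum (4) and the same minimizing sequences at each $v\in B\cap M$. This proves (A3). Taking $M_1=L_1$ and $M_2=L_1\cap L_2$ gives (8). ∎

We apply the theorem to a tree of any size, with a Gaussian belief function $\phi_i$ at each node. Write $i\sim j$ for adjacent nodes and $d$ for distance in the tree. Let $T_{ij}$ be the set of nodes on the side of $i$ when the edge $ij$ is removed. We call the tree a *join tree* if, for every edge,

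$$\Big(\sum_{k\in T_{ij}}L_k\Big)\cap\Big(\sum_{k\in T_{ji}}L_k\Big)=L_i\cap L_j.$$

When the labels are spanned by subsets of one basis, this is the running intersection property. Define messages by

$$m^1_{ij}=\phi_i^{\downarrow L_i\cap L_j},\qquad m^{n+1}_{ij}=\Big(\phi_i\oplus\bigoplus_{k\sim i,\ k\ne j}m^n_{ki}\Big)^{\downarrow L_i\cap L_j}, \tag{10}$$

where an empty combination is omitted.

**Theorem 4.** *Suppose the family on a join tree is compatible. Then, for every node $i$ and every $n\ge1$,*

$$\phi_i\oplus\bigoplus_{k\sim i}m^n_{ki}=\Big(\bigoplus_{d(k,i)\le n}\phi_k\Big)^{\downarrow L_i}.$$

*As $n\to\infty$, these belief functions converge to $(\bigoplus_k\phi_k)^{\downarrow L_i}$ in the sense of Theorem 1. On a finite tree they are eventually equal to it.*

*Proof:* Let $\Phi^n_{ij}$ be the combination of the $\phi_k$ with $k\in T_{ij}$ and $d(k,i)<n$. We show by induction that $m^n_{ij}$ is its marginal on $L_i\cap L_j$. This is clear for $n=1$.

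Assume it for $n$, and let $K$ be a set of neighbors of $i$. Consider the family consisting of $\phi_i$ and the $\Phi^n_{ki}$ with $k\in K$. By the join tree property, (A3) applies to it, with the subspace $L_i$ for $\phi_i$ and $L_k\cap L_i$ for $\Phi^n_{ki}$. Hence

$$\Big(\phi_i\oplus\bigoplus_{k\in K}\Phi^n_{ki}\Big)^{\downarrow L_i}=\phi_i\oplus\bigoplus_{k\in K}m^n_{ki}. \tag{11}$$

All subfamilies are compatible, so (A1) allows the regroupings involved. Taking for $K$ all neighbors except $j$, and using (A2), completes the induction. Taking all neighbors gives the stated identity. Convergence follows from Theorem 1, with $M_k^n=L_k$ if $d(k,i)\le n$ and $M_k^n=0$ otherwise. ∎

## 7. UNIQUENESS OF THE COMBINATION RULE

When $L_1\cap L_2$ is infinite-dimensional, distributivity does not reduce a combination to finite-dimensional ones. One might therefore expect many extensions of Liu's rule. Under one further condition there is only one.

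**Theorem 5.** *Let $U$ be any real vector space. Let $\otimes$ be a binary operation on the numerical valuations on $U$ such that $\phi_1\otimes\phi_2$ has label $L_1+L_2$. Suppose that:*

*(i) $\otimes$ is commutative and associative, and satisfies (8) in place of $\oplus$;*

*(ii) on finite-dimensional labels $\otimes$ agrees with $\oplus$, that is, with Liu's rule when a common mark exists and with the contradiction otherwise;*

*(iii) if $\phi_1$ and $\phi_2$ are centered Gaussian belief functions, then $\phi_1\otimes\phi_2$ is not a contradiction.*

*Then $\otimes=\oplus$. Conversely, $\oplus$ has these properties.*

The converse has already been proved. For the rest of the section, all valuations are numerical and $\otimes$ satisfies (i)–(iii). The plan is to split off one-dimensional factors, on which $\otimes$ is known. This gives an upper bound on variances at once. For the lower bound, we first adjoin new variables that carry all the information about a chosen direction in configuration space, and split those off.

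**Lemma 4.** *(a) If $L_1$ is finite-dimensional, then $\phi_1\otimes\phi_2=\phi_1\oplus\phi_2$.*

*(b) If $L_1\cap L_2\subseteq M\subseteq L_2$, then $(\phi_1\otimes\phi_2)^{\downarrow L_1+M}=\phi_1\otimes\phi_2^{\downarrow M}$.*

*(c) If $\phi_1$ is a contradiction, so is $\phi_1\otimes\phi_2$.*

*Proof:* Put $\chi=\phi_1\otimes\phi_2$.

(a) Let $F$ be finite-dimensional, with $L_1\subseteq F\subseteq L_1+L_2$. By (ii) and (i),

$$\chi^{\downarrow F}=V_F\otimes\chi^{\downarrow F}=(V_F\otimes\chi)^{\downarrow F}=(V_F\otimes\phi_1)\otimes\phi_2^{\downarrow F\cap L_2}.$$

The same computation holds for $\oplus$, and the last expression involves only finite-dimensional labels. So the two combinations have the same marginals on an exhausting family.

(b) Let $F\subseteq M$ be finite-dimensional, and put $K=(L_1+F)\cap L_2=(L_1\cap L_2)+F$. By (a), $V_F\otimes\phi_2=\phi_2$. So (i) gives

$$\chi^{\downarrow L_1+F}=(\phi_1\otimes V_F)\otimes\phi_2^{\downarrow K}.$$

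Replacing $\phi_2$ by $\phi_2^{\downarrow M}$ changes neither $K$ nor the right side. The spaces $L_1+F$ exhaust $L_1+M$, which proves (b).

(c) Let $\bot_0$ be the contradiction with label $\{0\}$. By (a), $\phi_1=\bot_0\otimes\phi_1$. Hence $\chi=\bot_0\otimes\chi=\bot_0\oplus\chi$. ∎

A *splitting* of a Gaussian belief function $\phi$ is a pair of complementary subspaces $F,G$ of $L$, with $F$ finite-dimensional, such that $B\cap F$ and $B\cap G$ span $B$ and are $\pi$-orthogonal. The two marginals then have no nonzero relation, and $\phi=\phi^{\downarrow F}\oplus\phi^{\downarrow G}$.

Every $v\in B$ gives a splitting with $F=\mathbb Rv$. If $q(v)>0$, take $G=L\cap\ker x$, where $x$ is any configuration equal to $\pi(v,\cdot)$ on $B$. If $q(v)=0$, take any complement.

Given splittings of $\phi_1$ and $\phi_2$, condition (i) and Lemma 4(a) yield

$$\phi_1\otimes\phi_2=\alpha_1\oplus\alpha_2\oplus\rho,\qquad \alpha_i=\phi_i^{\downarrow F_i},\qquad \rho=\phi_1^{\downarrow G_1}\otimes\phi_2^{\downarrow G_2}. \tag{12}$$

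The valuation $\rho$ is unknown, but its label is $G_1+G_2$.

**Lemma 5.** *Let $\phi_1,\phi_2$ be centered, let $\chi=\phi_1\otimes\phi_2$, and let $q$ be the variance of $\phi_1\oplus\phi_2$. Then $q_\chi\le q$, and $E_\chi$ vanishes on $C_\chi$.*

*Proof:* By (iii), $\chi$ is a Gaussian belief function. Given $v_i\in B_i$, use (12) with $F_i=\mathbb Rv_i$. By (4), $q_\chi(v_1+v_2)\le q_1(v_1)+q_2(v_2)$. Taking the infimum gives $q_\chi\le q$.

Let $w\in C_\chi$, and let $\sigma$ be the belief function with label $\mathbb Rw$ that is certain that $w=0$. Then $\chi\oplus\sigma=\phi_1\otimes(\phi_2\oplus\sigma)$. Both factors on the right are centered, so this is not a contradiction. The relation $(w,-w)$ between $\chi$ and $\sigma$ has norm zero, and therefore $E_\chi(w)=0$. ∎

**Lemma 6.** *If $L_1+L_2$ has infinite codimension in $U$, then $\phi_1\otimes\phi_2=\phi_1\oplus\phi_2$.*

*Proof:* By Lemma 4(c), we may assume that neither valuation is a contradiction. In Steps 1–3 both are centered. We put $\chi=\phi_1\otimes\phi_2$ and write $B,\pi,q,N$ for the objects belonging to $\phi_1\oplus\phi_2$.

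*Step 1: adjoining variables.* Let $x$ be a configuration for which $n_i=N_i(x)$ is finite for $i=1,2$. For each $i$ with $n_i>0$, choose a variable $z_i$, so that the chosen variables are linearly independent modulo $L_1+L_2$. Modify $x$, without changing it on $L_1+L_2$, so that $x(z_i)=n_i$.

Let $\tilde\phi_i$ be the centered belief function with label $\tilde L_i=L_i+\mathbb Rz_i$, belief space $\tilde B_i=B_i+\mathbb Rz_i$, and variance

$$\tilde q_i(v+cz_i)=q_i(v)+2c\,x(v)+c^2n_i\qquad(v\in B_i,\ c\in\mathbb R). \tag{13}$$

This form is nonnegative because $x(v)^2\le n_iq_i(v)$. If $n_i=0$, put $z_i=0$ and $\tilde\phi_i=\phi_i$. Then $x$ vanishes on $B_i$, so (13) still holds.

Put $\tilde\chi=\tilde\phi_1\otimes\tilde\phi_2$. We have $\tilde\phi_i^{\downarrow L_i}=\phi_i$ and $\tilde L_1\cap\tilde L_2=L_1\cap L_2$. Two applications of Lemma 4(b) show that $\chi=\tilde\chi^{\downarrow L_1+L_2}$.

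Now split $\tilde\phi_i$ with $G_i=\tilde L_i\cap\ker x$. If $n_i>0$, then (13) shows that $x=\tilde\pi_i(z_i,\cdot)$ on $\tilde B_i$, so we may take $F_i=\mathbb Rz_i$. If $n_i=0$, then $\tilde B_i\subseteq G_i$, and we take any complement $F_i$, which has dimension at most one. By (12),

$$\tilde\chi=\alpha_1\oplus\alpha_2\oplus\rho, \tag{14}$$

where the label of $\rho$ lies in $\ker x$. If $n_i>0$, then $\alpha_i$ gives $z_i$ mean zero and variance $n_i$. Otherwise $\alpha_i$ is vacuous. By (iii), $\tilde\chi$ is not a contradiction, and hence neither is $\rho$.

*Step 2: the variance.* In (14) we have $N_\rho(x)=0$ and $N_{\alpha_i}(x)=n_i$. Marginalization cannot increase the suprema in (2). So Lemma 3 gives

$$N_\chi(x)\le N_{\tilde\chi}(x)=n_1+n_2=N(x).$$

The two ends of this chain are unaffected by the modification of $x$. The inequality between them is trivial when some $N_i(x)$ is infinite. Hence $N_\chi\le N$ everywhere, and Lemma 1(b) gives $q_\chi\ge q$. Together with Lemma 5, this proves $q_\chi=q$. In particular $B_\chi=B$.

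*Step 3: the expectation.* Fix $v\in B$, and carry out Step 1 with $x=\pi(v,\cdot)$ on $B$. This is allowed because, by Lemmas 1(a) and 3,

$$n_1+n_2=x(v)=q(v).$$

Put $z=z_1+z_2$, which lies in $B_{\tilde\chi}$ by (14). Let $y$ be a configuration extending $E_{\tilde\chi}$. By Lemma 3, $y$ minimizes $Q_{\alpha_1}+Q_{\alpha_2}+Q_\rho$, and the minimum is finite. Along the line $y+cx$ the function $Q_\rho$ is constant, while

$$(Q_{\alpha_1}+Q_{\alpha_2})(y+cx)=\sum_{i:\,n_i>0}\frac{(y(z_i)+cn_i)^2}{n_i}.$$

The derivative at $c=0$ must vanish. Therefore $E_{\tilde\chi}(z)=y(z)=0$.

Next apply Lemma 5 to $\tilde\phi_1$ and $\tilde\phi_2$. Taking the infimum over $v=v_1+v_2$ with $v_i\in B_i$, and using (13), we get

$$q_{\tilde\chi}(v-z)\le\inf\sum_{i=1}^2\tilde q_i(v_i-z_i)=q(v)-2x(v)+n_1+n_2=0.$$

So $v-z\in C_{\tilde\chi}$, and Lemma 5 gives $E_{\tilde\chi}(v-z)=0$. Thus $E_\chi(v)=E_{\tilde\chi}(v)=0$. This completes the centered case.

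*Step 4: general expectations.* We use the standard device of homogenization. Choose $\theta\notin L_1+L_2$, and let $\tau$ be the belief function with label $\mathbb R\theta$ that is certain that $\theta=1$. Note that $\tau\oplus\tau=\tau$.

Let $\phi_i^0$ be the centered belief function with label $L_i+\mathbb R\theta$ and belief space $\{v-E_i(v)\theta:v\in B_i\}$, in which $v-E_i(v)\theta$ has variance $q_i(v)$. By (2), $\phi_i^0$ and $\phi_i$ have the same $Q$ on the hyperplane $x(\theta)=1$, and $Q_\tau$ is infinite elsewhere. Lemmas 1 and 3 give $\phi_i^0\oplus\tau=\phi_i\oplus\tau$.

By (i) and Lemma 4(a),

$$(\phi_1\otimes\phi_2)\oplus\tau=(\phi_1\oplus\tau)\otimes(\phi_2\oplus\tau)=(\phi_1^0\otimes\phi_2^0)\oplus\tau.$$

The same identities hold with $\oplus$ in place of $\otimes$. Since $L_1+L_2+\mathbb R\theta$ has infinite codimension, the centered case applies to $\phi_1^0$ and $\phi_2^0$. Hence

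$$(\phi_1\otimes\phi_2)\oplus\tau=(\phi_1\oplus\phi_2)\oplus\tau.$$

By (8), marginalizing to $L_1+L_2$ removes $\tau$ from both sides. ∎

Lemma 6 needs room in $U$ for new variables. The following factorization lets us dispense with that requirement.

**Lemma 7.** *If $U$ is infinite-dimensional, every numerical Gaussian belief function is a combination under $\oplus$ of at most four numerical Gaussian belief functions whose labels have infinite codimension.*

*Proof:* Write $L=L'+L''$, where both summands have infinite codimension in $U$. If $L$ is infinite-dimensional, this is done by dividing a basis into two infinite sets; otherwise take $L'=L''=L$. Then $\phi=\phi^{\downarrow B}\oplus V_{L'}\oplus V_{L''}$. This suffices if $B$ is finite-dimensional.

Otherwise choose linearly independent $w_{jk}\in B$, for $j\ge1$ and $k\ge0$, scaled so that $q(w_{jk})\le1/k$ when $k\ge1$. Let $B_0$ be spanned by the vectors $w_{j0}+w_{jk}$ with $k\ge1$, together with a complement in $B$ of the span of all the $w_{jk}$. The $w_{j0}$ form a basis of $B/B_0$. They also lie in the closure of $B_0$ for the seminorm $\sqrt q$. So $B_0$ is dense in $B$.

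Let $B'$ be spanned by $B_0$ and the $w_{j0}$ with $j$ odd, and let $B''$ be spanned by $B_0$ and the $w_{j0}$ with $j$ even. Both have infinite codimension, their sum is $B$, and their intersection is $B_0$. Let $\psi'$ have label and belief space $B'$, covariance $2\pi|_{B'}$ and expectation $E|_{B'}$. Define $\psi''$ on $B''$ in the same way.

For this pair $e(a)=E(sa)$, so the pair is compatible and its combined expectation is $E$. Its combined variance at $v$ is

$$\inf_{v'+v''=v}\{2q(v')+2q(v'')\}=q(v)+\inf_{v'+v''=v}q(v'-v''),$$

where $v'\in B'$ and $v''\in B''$. The last infimum is zero, because $v'-v''$ can be changed by any element of the dense subspace $B_0$. Hence $\phi^{\downarrow B}=\psi'\oplus\psi''$. ∎

*Proof of Theorem 5:* By (ii), we may assume that $U$ is infinite-dimensional.

Suppose first that $L_1$ has infinite codimension, while $\phi_2$ is arbitrary. For a finite-dimensional $F\subseteq L_2$, put $M=(L_1\cap L_2)+F$. Lemma 4(b) gives

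$$(\phi_1\otimes\phi_2)^{\downarrow L_1+F}=\phi_1\otimes\phi_2^{\downarrow M},$$

and the same holds for $\oplus$. The space $L_1+M=L_1+F$ has infinite codimension, so the two right sides agree by Lemma 6. The spaces $L_1+F$ exhaust $L_1+L_2$. Hence $\phi_1\otimes\phi_2=\phi_1\oplus\phi_2$.

Now let $\phi_1$ be arbitrary. By Lemma 4(c), we may assume that it is not a contradiction. Write $\phi_1=\psi_1\oplus\dots\oplus\psi_m$ as in Lemma 7. By the case just proved, $\psi_k\otimes\chi=\psi_k\oplus\chi$ for every $k$ and every $\chi$. Therefore $\phi_1=\psi_1\otimes\dots\otimes\psi_m$, and

$$\phi_1\otimes\phi_2=\psi_1\otimes(\cdots\otimes(\psi_m\otimes\phi_2))=\psi_1\oplus(\cdots\oplus(\psi_m\oplus\phi_2))=\phi_1\oplus\phi_2.\qquad ∎$$

**Corollary 1.** *If $U$ is infinite-dimensional, no operation that adds labels and satisfies (i) and (ii) can return a Gaussian belief function for every pair with a common mark.*

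*Proof:* Centered belief functions have the common mark $0$. So such an operation would satisfy (iii) and would equal $\oplus$. But Example 1 can be placed in $U$, and it contains a pair with a common mark whose combination under $\oplus$ is a contradiction. ∎

Condition (iii) cannot be omitted in infinite dimension. Modify $\oplus$ by declaring a contradiction whenever $B_1\cap B_2$ is infinite-dimensional. For three Gaussian belief functions, the space of relations has dimension

$$\dim(B_1\cap B_2)+\dim\big((B_1+B_2)\cap B_3\big).$$

So any grouping avoids a contradiction exactly when the triple is compatible and this space is finite-dimensional. The modified rule is therefore associative. It is also commutative, and it satisfies (8) and (ii), but it differs from $\oplus$.

Theorem 5 also explains why random expectations were allowed in Sections 2, 4 and 6. Suppose one source says that $u_1,u_2,\dots$ are independent standard normal, and another is certain that $u_k=c_k$ for given numbers $c_k$. By Lemma 3 and Theorem 5, every rule satisfying (i)–(iii) reports a contradiction unless $\sum_kc_k^2<\infty$. This excludes almost every sample from the first source. If the sample is instead entered as a random expectation, Theorem 2 shows that the two sources are compatible, and Theorems 3 and 4 justify local computation with it. No uniqueness is claimed for random expectations.
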